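# A square root law for the smallest triangulations of matroid intersection polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be the convex hull of the common bases, or of the common independent sets, of two matroids on $m\ge3$ elements, and assume $\dim Y\ge1$. Let $\mathrm{Vol}(Y)$ be its normalized volume. We show that the smallest triangulation of $Y$ has $\sqrt{\mathrm{Vol}(Y)}$ simplices, up to a factor $(C\log m)^{4m}$ with an absolute constant $C$. The same estimate holds for the smallest cover by simplices and for the normalized volume of the largest inscribed simplex. This determines the logarithms of all three quantities asymptotically whenever $\log\mathrm{Vol}(Y)$ grows faster than $m\log\log m$. For example, the smallest triangulation of the polytope of doubly stochastic $d\times d$ matrices has $d^{(1/2+o(1))d^2}$ simplices. The upper bound comes from the expected number of vertices of a polyhedron with a random right hand side.

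**Keywords:** Triangulation, linear programming, probabilistic analysis, matroid intersection, Birkhoff polytope, Lorentzian polynomial

**Mathematical subject classification:** *Primary:* 52B20 *Secondary:* 52B40, 60D05, 90C05

## 1 Introduction

Simplicial pivoting methods for fixed points and equilibria run on a triangulation of their domain. This has long motivated the question of how few simplices a triangulation can have, cf. Todd [19]. For a lattice polytope the normalized volume is an upper bound, attained by every unimodular triangulation. The standard constructions for the polytopes of combinatorial optimization are unimodular, and hence as large as possible. Examples are the staircase triangulation of a product of simplices [6], the pulling triangulations of the Birkhoff polytope [18], and the triangulation of matroid base polytopes by Backman and Liu [1].

Smaller triangulations have been sought mainly for the $n$-cube, whose normalized volume is $n!$. Haiman [11] saved an exponential factor, and Orden and Santos [14] reached $O(0.816^n n!)$ simplices. Glazyrin [10] proved the lower bound $(n+1)^{(n-1)/2}$. Seacrest and Su [17] gave lower bounds for products of segments and triangles, and pointed out how little is known for general products of simplices.

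We study a class that contains all these examples. Take two matroids on $[m]=\{1,\dots,m\}$, $m\ge3$. Let $A\subset\{0,1\}^m$ consist of the incidence vectors of their common bases, or of their common independent sets. We call $Y:=\mathrm{conv}(A)$ a *matroid intersection polytope* and assume $n:=\dim Y\ge1$.

Let $W$ be the linear space parallel to $\mathrm{aff}(Y)$, and put $\Lambda:=W\cap\mathbb Z^m$. We write $|\cdot|$ for $n$-dimensional Euclidean volume, and also for the size of a finite set. The normalized volume is
$$\mathrm{Vol}(Y):=n!\,|Y|/\det\Lambda .$$
We consider three quantities:

- $\tau(Y)$ is the least number of $n$-simplices in a face-to-face triangulation of $Y$ with vertices in $A$.
- $\kappa(Y)$ is the least number of simplices, with arbitrary vertices, whose union is $Y$.
- $\beta(Y)$ is the largest normalized volume of an $n$-simplex contained in $Y$.

Clearly
$$\mathrm{Vol}(Y)/\beta(Y)\le\kappa(Y)\le\tau(Y).\tag{1}$$

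Our triangulations come from a random linear program. Let $b_a$, $a\in A$, be independent with $\mathbf{Pr}(b_a>t)=\exp(-e^t)$, and put
$$X:=\{(x,\xi)\in W\times\mathbb R\mid a^Tx+\xi\le b_a,\ a\in A\}.\tag{2}$$
Almost surely, the constraints that are tight at any point of $X$ have affinely independent vectors $a$. The tight sets at the vertices of $X$ are then the $n$-simplices of a regular triangulation $T$ of $Y$, cf. [6]. They are the optimal bases of
$$\min\Big\{\sum b_a\lambda_a\ \Big|\ \sum\lambda_aa=y,\ \sum\lambda_a=1,\ \lambda\ge0\Big\}$$
as $y$ runs through $Y$. Let $N$ be the number of vertices of $X$.

Logarithms are natural. The letter $C$ denotes absolute constants, which may change from one formula to the next.

**Theorem 1** *There is an absolute constant $C$ such that, with $\gamma_m:=(C\log m)^{4m}$, every matroid intersection polytope $Y$ of positive dimension on $m\ge3$ elements satisfies*
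$$\gamma_m^{-1}\sqrt{\mathrm{Vol}(Y)}\ \le\ \kappa(Y)\ \le\ \tau(Y)\ \le\ \mathbf E(N)\ \le\ \gamma_m\sqrt{\mathrm{Vol}(Y)}.\tag{3}$$

**Theorem 2** *Under the same assumptions,*
$$\gamma_m^{-1}\sqrt{\mathrm{Vol}(Y)}\ \le\ \beta(Y)\ \le\ \gamma_m\sqrt{\mathrm{Vol}(Y)}.\tag{4}$$

So one random construction, which uses no information about the matroids beyond the set $A$, is optimal up to the factor $\gamma_m^2$. Additional vertices and overlapping simplices cannot save more than this factor. Theorem 2 is an analogue of Hadamard's determinant bound for these polytopes.

The theorems give the logarithmic asymptotics when $\log\mathrm{Vol}(Y)$ is large compared with $m\log\log m$. Here are three such cases.

- The Birkhoff polytope $B_d$ of doubly stochastic $d\times d$ matrices has $m=d^2$ and $\log\mathrm{Vol}=d^2\log d+O(d^2)$, by Canfield and McKay [4].
- The product $S_d$ of $d$ simplices with $d$ vertices each has $m=d^2$ and $\mathrm{Vol}=(d^2-d)!/((d-1)!)^d$.
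- The forest polytope $F_d$ of the complete graph on $d$ nodes has $m=\binom d2$. It contains $[0,2/d]^m$ and lies in $\{y\ge0\mid\sum y_i\le d-1\}$, so $\log\mathrm{Vol}=m\log d+O(m)$.

**Corollary 1** *For $d\to\infty$, with errors $O(d^2\log\log d)$,*
$$\log\tau(B_d)\sim\tfrac12d^2\log d,\qquad\log\tau(S_d)\sim\tfrac12d^2\log d,\qquad\log\tau(F_d)\sim\tfrac14d^2\log d .$$

The cube is the case of two free matroids, where (3) reads $\tau=n^{n/2+o(n)}$. Some hypothesis on $Y$ is needed on both sides of (3). A simplex built from a Hadamard matrix has $\tau=1$ and normalized volume $n^{n/2}e^{O(n)}$. In the other direction, $(n+1)\tau$ is at least the number of facets, and Castillo and Ferroni [5] construct 0/1-polytopes with almost factorially many facets. We conjecture, but do not prove, that $\gamma_m$ can be replaced by $C^m$.

The starting point is Küfer's analysis of the shadow vertex algorithm [12]. He writes an expectation as an integral over supporting hyperplanes. He then obtains unknown moments of random determinants from a second functional, whose expectation is known because the cells tile. Section 2 transfers this device from spherically symmetric data to the polyhedron (2), where we count all bases rather than those on one pivot path. The Cauchy–Schwarz step there has a counterpart in the comparison of real and complex zeros of sparse polynomial systems by Malajovich and Rojas [13].

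One coefficient remains, and Section 3 estimates it. The tools are a version of Frank's weight splitting [8] for random common bases, derived from the theory of Brändén and Huh [3], and a short description of weight vectors on all scales at once. The same description bounds $\beta(Y)$ in Section 4. By (1), these two upper bounds imply both theorems. The lemmata are proved in Section 5.

## 2 An upper bound with an unknown coefficient

This section applies to any finite set $A$ of affine dimension $n\ge1$. For $x\in W$ define a probability distribution on $A$ by
$$\mu_x(a):=e^{a^Tx}\Big/\sum_{a'\in A}e^{a'^Tx}.$$
We write $\mathbf E_x$ and $\mathbf{Pr}_x$ when $a_0,\dots,a_n$ are drawn independently from $\mu_x$. Put
$$\Delta:=n!\,|\mathrm{conv}(a_0,\dots,a_n)|.$$

**Lemma 1** *For every symmetric function $g:A^{n+1}\to[0,\infty)$,*
$$\mathbf E\sum_{I\in T}g(I)=\frac1{n+1}\int_W\mathbf E_x(\Delta\,g)\,dx,\tag{5}$$
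*where $I$ runs through the vertex sets of the $n$-simplices of $T$.*

The choice $g=1$ expresses $\mathbf E(N)$ through the first moment of $\Delta$. For $g=\Delta$, the sum on the left equals $n!\,|Y|$ for every triangulation. Hence
$$\int_W\mathbf E_x(\Delta^2)\,dx=(n+1)\,n!\,|Y|.$$
Apply the Cauchy–Schwarz inequality to $\Delta$ and the indicator of $\{\Delta\ne0\}$. This gives:

**Corollary 2** *We have*
$$\mathbf E(N)\le\sqrt{J\cdot n!\,|Y|},\qquad J:=\int_W\mathbf{Pr}_x(\Delta\ne0)\,dx.\tag{6}$$

The coefficient $J$ measures the set of vectors $x$ for which $n+1$ samples from $\mu_x$ can still be expected to span $\mathrm{aff}(Y)$.

## 3 The estimation of the coefficient

For $U\subset[m]$, let $e_U$ be its incidence vector and put $y(U):=e_U^Ty$. An *integral base polytope* is a set
$$Q=\{y\in\mathbb R^m\mid y(U)\le f(U)\text{ for all }U,\ y([m])=f([m])\},$$
where $f$ is submodular and integer valued, with $f(\emptyset)=0$.

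An *exchange* at an integer point $a\in Q$ is a pair $(i,j)$ with $a+e_i-e_j\in Q$. We allow $i=j$. Its *gap* with respect to $y\in\mathbb R^m$ is $y_j-y_i$. We use three standard facts, cf. Edmonds [7] and Fujishige [9].

- **(B1)** The exchanges at $a$ form a transitive relation. The corresponding vectors $e_i-e_j$ generate the cone spanned by $Q-a$. In particular, $a$ maximizes $y$ over $Q$ if and only if all gaps at $a$ are nonnegative.
- **(B2)** The support function of $Q$ is $h(y)=\int_0^\infty f(\{i\mid y_i\ge t\})\,dt$ for $y\ge0$.
- **(B3)** The intersection of two integral base polytopes has integer vertices.

In the case of common bases, $Y=Q_1\cap Q_2$ for the base polytopes of the two matroids. In the case of common independent sets, we append the coordinate $-y([m])$. This turns the two independence polytopes into integral base polytopes and changes neither $\mathrm{Vol}(Y)$ nor $N$. In this section $m$ denotes the resulting ambient dimension. Replacing $m$ by $m+1$ only changes $C$.

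In both cases $Y=Q_1\cap Q_2$, $A=Y\cap\mathbb Z^m$ and $n+1\le m$, and each $Q_k$ has at most $2^m$ vertices.

We first compare the two normalizations of volume. Let $G_k$ be the smallest face of $Q_k$ containing $Y$. A relative interior point of $Y$ lies in the relative interior of both faces, so $W$ is the intersection of their direction spaces. By (B1), each direction space is spanned by vectors $e_i-e_j$. Therefore $W^\perp$ is spanned by the incidence vectors of the classes of two partitions of $[m]$. Now $\det\Lambda=\det(W^\perp\cap\mathbb Z^m)$. Hadamard's inequality and $|U|\le e^{|U|/2}$ give
$$1\le\det\Lambda\le e^{m/2}.\tag{7}$$

A *splitting* of $x\in W$ is a representation $x=x^1+x^2$ with $x^1,x^2\in\mathbb R^m$. A maximizer of $x$ over $Y$ maximizes $x^k$ over $Q_k$, $k=1,2$, for a suitable splitting. The next lemma provides one splitting that does this approximately for most samples from $\mu_x$.

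**Lemma 2** *Every $x\in W$ has a splitting such that, for $k=1,2$ and all $i,j$,*
$$\mu_x\{a\mid a+e_i-e_j\in Q_k\}\le2\exp(x^k_j-x^k_i).\tag{8}$$

Approximate maximizers satisfy exact linear equations wherever the gaps are large.

**Lemma 3** *Let $w$ be a vertex of an integral base polytope $Q$ that maximizes $y$, and let $t\ge0$. Let $\Pi$ be a partition of $[m]$ such that every exchange at $w$ between different classes has gap greater than $t$. If all gaps at an integer point $a\in Q$ are at least $-t$, then $a(U)=w(U)$ for every $U\in\Pi$.*

There are $m^{m-o(m)}$ partitions of $[m]$, which is too many for a union bound. The next lemma shows that far fewer are needed.

A *pattern of depth $L$* consists of a vector $\ell\in\mathbb Z^m$ and partitions $\Pi_0,\dots,\Pi_L$ of $[m]$. Here $\Pi_0$ consists of singletons, and each $\Pi_s$ refines $\Pi_{s+1}$.

**Lemma 4** *For every directed graph on $[m]$ and every integer $L\ge1$ there is a list of at most $(CL)^{2m}$ patterns of depth $L$ with the following property. If $y_i\le y_j$ for all arcs $(i,j)$, then some pattern in the list satisfies:*

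1. *For $1\le s\le L$, every arc $(i,j)$ between different classes of $\Pi_s$ has $y_j-y_i>2^s$.*
2. *We have $y=\ell+z_0+\dots+z_L$, where $z_s$ is constant on the classes of $\Pi_s$. For $s<L$ the coordinates of $z_s$ lie in $[0,2^s)$.*

We turn this into a volume estimate. Fix $L$. Given a splitting, choose a vertex $w^k$ of $Q_k$ that maximizes $x^k$. Apply Lemma 4 to $x^k$ and the graph of exchanges at $w^k$, and denote the resulting pattern by $(\ell^k;\Pi^k_0,\dots,\Pi^k_L)$.

A *block* is a triple $(k,s,U)$ with $k\in\{1,2\}$, $0\le s<L$ and $U\in\Pi^k_s$. There are at most $2mL$ blocks. Suppose that nonnegative numbers with sum at most $2mL$ are attached to them. By the inequality of arithmetic and geometric means, the product of any $n$ of these numbers is at most
$$(2mL/n)^n\le(eL)^m.\tag{9}$$
This applies in particular to the sizes $|U|$.

Let $\pi$ be the orthogonal projection onto $W$. Determinants in $W$ refer to an orthonormal basis. We call the splitting *$M$-bounded* if

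- **(a)** $\pi e_U=0$ for all $U\in\Pi_L^1\cup\Pi_L^2$, and
- **(b)** any $n$ distinct blocks $(k_i,s_i,U_i)$ satisfy $2^{s_1+\dots+s_n}\,|\det(\pi e_{U_1},\dots,\pi e_{U_n})|\le M$.

For such a splitting, Lemma 4 and (a) show that $x=\pi x$ lies in the zonotope
$$\pi(\ell^1+\ell^2)+\sum_{(k,s,U)}[0,2^s]\,\pi e_U .$$
The volume of a zonotope is the sum of the absolute determinants of all sets of $n$ generators. Here there are at most $(2mL)^n/n!\le L^me^{2m}$ such sets, and each contributes at most $M$. The zonotope is determined by the two patterns. Counting the choices of $w^1$ and $w^2$, at most $4^m(CL)^{4m}$ pairs of patterns occur. We have proved:

**Corollary 3** *If every point of a measurable set $\Omega\subset W$ has an $M$-bounded splitting at depth $L$, then $|\Omega|\le(CL)^{5m}M$.*

We can now estimate $J$. The *defect* of $a\in A$ with respect to a splitting is
$$\delta(a):=\max\{x^k_i-x^k_j\mid k\in\{1,2\},\ a+e_i-e_j\in Q_k\}\ \ge0 .$$
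For $r\ge m$, let $\Omega_r$ be the set of all $x\in W$ that admit a splitting and affinely independent points $a_0,\dots,a_n\in A$ with $\sum\delta(a_i)\le r$. Each $\Omega_r$ is a finite union of polyhedra, and these sets increase to $W$. We claim that
$$|\Omega_r|\le(C\log r)^{6m}(r/m)^m.\tag{10}$$

Take $x\in\Omega_r$ with such a splitting and such points, and put $L:=\lceil\log_2r\rceil$. All $a_i$ have defect at most $2^L$. By Lemma 3, $a_i(U)$ is independent of $i$ for $U\in\Pi_L^k$. Since the $a_i$ span $\mathrm{aff}(Y)$, condition (a) holds.

For (b), consider $n$ blocks with linearly independent vectors $\pi e_{U_i}$, ordered so that $s_1\ge\dots\ge s_n$. Suppose $s_j\ge1$. By Lemma 3, every $a\in A$ of defect at most $2^{s_j}$ satisfies
$$a(U_i)=w^{k_i}(U_i),\qquad i=1,\dots,j.$$
These equations define a flat of dimension $n-j$ in $\mathrm{aff}(Y)$. So at least $j$ of the points $a_0,\dots,a_n$ have defect greater than $2^{s_j}$, and therefore
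$$2^{s_j}\le r/j .$$
This inequality also holds when $s_j=0$, because $r\ge m$. Multiplying over $j$ gives
$$2^{s_1+\dots+s_n}\le r^n/n!\le e^m(r/m)^m.$$
The determinant in (b) is at most $\prod|U_i|^{1/2}\le(eL)^m$, by (9). Corollary 3 now yields (10).

Next we bound the integrand of $J$ outside $\Omega_r$. For the splitting of Lemma 2, a union bound gives $\mu_x(\delta>t)\le4m^2e^{-t}$. Hence the mean of $e^{\delta/2}$ is at most $1+4m^2\le m^4$. If $x\notin\Omega_r$, then $\Delta\ne0$ forces $\sum\delta(a_i)>r$. By independence and Markov's inequality,
$$\mathbf{Pr}_x(\Delta\ne0)\le m^{4m}e^{-r/2}\qquad(x\notin\Omega_r).\tag{11}$$

Put $r=\eta\,m\log m$ with $\eta\in\{16,32,64,\dots\}$. The right side of (10) is then at most $(C\eta\log m)^{7m}$, and that of (11) is at most $e^{-\eta m/4}$. We integrate over the first set $\Omega_r$ and over the layers $\Omega_{2r}\setminus\Omega_r$:
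$$J\le(16C\log m)^{7m}+\sum_\eta(2C\eta\log m)^{7m}e^{-\eta m/4}.$$
Since $\eta^7e^{-\eta/8}$ is bounded, it follows that
$$J\le(C\log m)^{7m}.\tag{12}$$
Together with (6) and (7), this proves the upper bound in (3).

## 4 The largest inscribed simplex

The volume of a simplex is a convex function of each vertex. So $\beta(Y)$ is attained by points $a_0,\dots,a_n\in A$. Let $p$ be their centroid, and regard
$$\Sigma:=\frac1{n+1}\sum_{i=0}^n(a_i-p)(a_i-p)^T$$
as a positive definite operator on $W$. The Gram determinant formula for the vectors $(1,a_i-p)$ gives
$$\Delta(a_0,\dots,a_n)^2=(n+1)^{n+1}\det\Sigma\le C^n\,n!\,\det\Sigma .$$
We have $\beta(Y)=\Delta/\det\Lambda$ and $\det\Lambda\ge1$. The upper bound in (4) therefore follows from
$$\det\Sigma\le(C\log m)^{7m}\,|Y|.\tag{13}$$

For common independent sets we work in the original coordinates and discard those that vanish on $Y$. Then $Y$ is full-dimensional and contains the box $\prod[0,p_i]$. Hadamard's inequality gives $\det\Sigma\le\prod p_i(1-p_i)\le|Y|$.

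For common bases there is no such box, and we pass to the polar body. Put
$$K:=\{x\in W\mid x^T(y-y')\le m\text{ for all }y,y'\in Y\}=m\,(Y-Y)^\circ .$$
Bourgain and Milman [2] proved $|B|\,|B^\circ|\ge(c/n)^n$ for every origin-symmetric convex body $B$ in dimension $n$, with an absolute constant $c>0$. Rogers and Shephard [16] proved $|Y-Y|\le4^n|Y|$. Thus $|Y|\,|K|\ge(c/4)^n$, and it suffices to show
$$|K|\le(C\log m)^{7m}/\det\Sigma.\tag{14}$$

Let $x\in K$, and let $L$ be the least integer with $2^L>2m$. By linear programming duality, $x$ has a splitting with
$$\max_{y\in Y}x^Ty=(x^1)^Tw^1+(x^2)^Tw^2,$$
where $w^k$ maximizes $x^k$ over $Q_k$. Consequently, for all $a\in A$,
$$\sum_{k=1}^2(x^k)^T(w^k-a)\le m.\tag{15}$$

By (B1), write $a-w^k=\sum\alpha_{ij}(e_i-e_j)$ with $\alpha_{ij}\ge0$, summing over the exchanges at $w^k$. The $k$-th term of (15) equals $\sum\alpha_{ij}(x^k_j-x^k_i)$. All these gaps are nonnegative. For $s\ge1$, the gaps between different classes of $\Pi^k_s$ exceed $2^s$, and the corresponding coefficients have sum at least $\frac12\sum_{U\in\Pi_s^k}|a(U)-w^k(U)|$. Hence
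$$\sum_{k=1}^2\ \sum_{U\in\Pi_s^k}|a(U)-w^k(U)|\le2m\,2^{-s}\qquad(0\le s\le L).\tag{16}$$
For $s=0$ this holds simply because $a$ and $w^k$ are 0/1-vectors.

For $s=L$, the left side of (16) is an integer less than one. So it vanishes for every $a\in A$, which proves (a).

For a block $(k,s,U)$, let $\varepsilon$ be the average of $|a_i(U)-w^k(U)|$ over $i=0,\dots,n$. By (16), the numbers $2^s\varepsilon$ have sum at most $2mL$ over all blocks. A variance is at most the mean square deviation from any constant, and $|a_i(U)-w^k(U)|\le|U|$. Therefore
$$(\pi e_U)^T\,\Sigma\,(\pi e_U)\le|U|\,\varepsilon .$$

Take $n$ distinct blocks, with values $\varepsilon_1,\dots,\varepsilon_n$, and put $D:=|\det(\pi e_{U_1},\dots,\pi e_{U_n})|$. Hadamard's inequality for positive semidefinite matrices gives
$$D^2\det\Sigma=\det\big((\pi e_{U_i})^T\Sigma\,(\pi e_{U_j})\big)_{i,j}\le\prod_{i=1}^n|U_i|\,\varepsilon_i .$$
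We apply (9) once to the numbers $|U|$ and once to the numbers $2^s\varepsilon$:
$$2^{s_1+\dots+s_n}\,D^2\det\Sigma\le(eL)^{2m}.$$

The number $D\det\Lambda$ is an integer, since it is the absolute determinant of the inner products of the $e_{U_i}$ with a basis of $\Lambda$. By (7), either $D=0$ or $D\ge e^{-m/2}$. So (b) holds with $M=(CL)^{2m}/\det\Sigma$, and Corollary 3 gives (14). Theorems 1 and 2 now follow from (1).

## 5 Proofs of the lemmata

### 5.1 Proof of Lemma 1

Fix an affinely independent set $I\subset A$ with $n+1$ elements. The equations $b_a=a^Tx+\xi$, $a\in I$, define a linear bijection from $(x,\xi)$ to $(b_a)_{a\in I}$, with absolute Jacobian $\Delta(I)$. Up to a null event, $I\in T$ if and only if $b_a>a^Tx+\xi$ for all $a\notin I$.

The density of $b_a$ is $e^t\exp(-e^t)$. Therefore
$$
\begin{aligned}
\mathbf{Pr}(I\in T)&=\Delta(I)\int_W\int_{\mathbb R}\ \prod_{a\in I}e^{a^Tx+\xi}\ \exp\Big(-e^\xi\sum_{a\in A}e^{a^Tx}\Big)\,d\xi\,dx\\
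&=n!\,\Delta(I)\int_W\prod_{a\in I}\mu_x(a)\,dx .
\end{aligned}
$$
Multiply by $g(I)$ and sum over $I$. Each set $I$ corresponds to $(n+1)!$ ordered tuples, and all other tuples have $\Delta=0$. This gives (5). ∎

### 5.2 Proof of Lemma 2

For a homogeneous polynomial $g=\sum c_\alpha z^\alpha$, put $\tilde g:=\sum c_\alpha z^\alpha/\alpha!$. We need the following results of Brändén and Huh [3] on Lorentzian polynomials.

- If $c$ is the indicator function of the integer points of an integral base polytope in the nonnegative orthant, then $\tilde g$ is Lorentzian (Theorem 3.10). It stays Lorentzian under positive rescaling of the variables (Theorem 2.10).
- If $\tilde g_1$ and $\tilde g_2$ are Lorentzian, then so is $\widetilde{g_1g_2}$ (Corollary 3.8).
- If $\tilde g$ is Lorentzian and $\alpha\ge0$ has degree $\deg g-2$, then the matrix $(c_{\alpha+e_p+e_q})_{p,q}$ has at most one positive eigenvalue. This follows directly from the definition.

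For $u\in\mathbb Z^m$, let $Z(u)$ be the sum of $e^{a^Tx}$ over all pairs of integer points $a\in Q_1$, $a'\in Q_2$ with $a-a'=u$. Then $Z(0)=\sum_{a\in A}e^{a^Tx}>0$. Choose an integer vector $v$ with large positive coordinates, and put
$$g_1:=\sum_{a\in Q_1\cap\mathbb Z^m}e^{a^Tx}z^{v+a},\qquad g_2:=\sum_{a'\in Q_2\cap\mathbb Z^m}z^{v-a'}.$$
Both $v+Q_1$ and $v-Q_2$ are integral base polytopes, so $\widetilde{g_1g_2}$ is Lorentzian. The coefficient of $z^{2v+u}$ in $g_1g_2$ is $Z(u)$. Thus, for fixed $j$ and $l$, the nonnegative symmetric matrix
$$H_{pq}:=Z(e_p+e_q-e_j-e_l)$$
has at most one positive eigenvalue.

Such a matrix satisfies the Rayleigh-type inequality $H_{jj}H_{il}\le2H_{ij}H_{jl}$, cf. [3]. To see this, assume $H_{jj}>0$. The negative Schur complement $G_{pq}:=H_{pj}H_{jq}/H_{jj}-H_{pq}$ is positive semidefinite, so
$$-G_{il}\le\sqrt{G_{ii}G_{ll}}\le H_{ij}H_{jl}/H_{jj},$$
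which is the inequality.

With $\rho(i,j):=Z(e_i-e_j)/Z(0)$, it reads
$$\rho(i,j)\,\rho(j,l)\le2\rho(i,l).\tag{17}$$
Give each pair $(i,j)$ with $\rho(i,j)>0$ the length $\log(2/\rho(i,j))$. By (17) and $\rho(i,i)=1$, no directed cycle has negative length. Shortest path distances therefore provide a vector $y$ with
$$\rho(i,j)\le2e^{y_i-y_j}\qquad\text{for all }i,j.$$

Put $x^1:=x-y$ and $x^2:=y$. For $a\in A$, count the pairs $(a+e_i-e_j,a)$ in $Z(e_i-e_j)$ and the pairs $(a,a+e_i-e_j)$ in $Z(e_j-e_i)$. This gives
$$
\begin{aligned}
e^{x_i-x_j}\,\mu_x\{a\mid a+e_i-e_j\in Q_1\}&\le\rho(i,j),\\
\mu_x\{a\mid a+e_i-e_j\in Q_2\}&\le\rho(j,i).
\end{aligned}
$$
Both cases of (8) follow. ∎

### 5.3 Proof of Lemma 3

Define $y'_j:=\max\{y_i\mid(i,j)\text{ is an exchange at }a\}$. By assumption, $y_j\le y'_j\le y_j+t$. By transitivity, $y_i'\le y_j'$ for every exchange $(i,j)$ at $a$. So $a$ maximizes $y'$, by (B1).

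Fix $U\in\Pi$. For small $\epsilon>0$, the hypothesis on the gaps at $w$ shows that $w$ maximizes both $y+te_U$ and $y+(t+\epsilon)e_U$. Let $h$ be the support function of $Q$, and put
$$g(z):=h(z+\epsilon e_U)-h(z).$$

We have $h(z+ce_{[m]})=h(z)+cf([m])$. Together with (B2) and the submodularity of $f$, this gives
$$h(z\vee z')+h(z\wedge z')\le h(z)+h(z'),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Hence $g$ is nonincreasing in $z_i$ for $i\notin U$. The representation
$$g(z)=\epsilon f([m])-\big(h(z)-h(z-\epsilon e_{[m]\setminus U})\big)$$
shows in the same way that $g$ is nondecreasing in $z_i$ for $i\in U$.

Passing from $y'$ to $y+te_U$ can only raise the coordinates in $U$ and lower the others. Therefore
$$\epsilon\,a(U)\le g(y')\le g(y+te_U)=\epsilon\,w(U).$$
This holds for every $U\in\Pi$. Since $a([m])=w([m])$, all these inequalities are equalities. ∎

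### 5.4 Proof of Lemma 4

The counting argument combines Borůvka's contraction scheme for spanning trees with the fact that an optimal assignment can be recovered from its degrees. The latter idea is familiar from triangulations of products of simplices, cf. Postnikov [15].

*Construction of the pattern.* The *root* of a class is its least element. Start with $y^{(0)}:=y$ and the partition $\Pi_0$ into singletons. For $s=0,\dots,L-1$ proceed as follows.

On each class of $\Pi_s$, let $z_s$ equal the remainder in $[0,2^s)$ of the root coordinate of $y^{(s)}$ modulo $2^s$. Put $y^{(s+1)}:=y^{(s)}-z_s$, which is an integer vector. The coordinates of $y-y^{(s+1)}$ lie in $[0,2^{s+1})$. So every arc has gap greater than $-2^{s+1}$ with respect to $y^{(s+1)}$. Call an arc *short* if this gap is less than $2^{s+2}$. Obtain $\Pi_{s+1}$ by merging the classes of $\Pi_s$ along all short arcs.

An arc between different classes of $\Pi_{s+1}$ is not short. Its gap with respect to $y$ therefore exceeds $2^{s+2}-2^{s+1}=2^{s+1}$, which is property 1. Finally, let $z_L$ equal the root coordinate of $y^{(L)}$ on each class of $\Pi_L$, and put $\ell:=y^{(L)}-z_L$. This gives property 2.

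*Counting one stage.* The *state at stage $s$* consists of $\Pi_s$ and all differences $y^{(s)}_i-y^{(s)}_j$ within its classes. The state at stage $0$ is fixed, and the sequence of states determines the pattern.

Call a class of $\Pi_s$ *active* if it is not a class of $\Pi_{s+1}$, and let $q_s$ be the number of active classes. We claim that, given the state at stage $s$ and the active classes, at most $208^{2q_s}$ next states are possible.

In the proof of this claim, coordinates and gaps refer to $y^{(s+1)}$. The differences within the classes of $\Pi_s$ are known. Root coordinates are divisible by $2^s$, so every coordinate is known modulo $2^s$.

We describe the next state in rounds. At the start of a round we have $q$ *open* classes, and all differences within each of them are known. Initially these are the active classes. For each open class $U$ we record one of $13$ symbols.

- If no short arc joins $U$ to its complement, we record that $U$ is finished. It is then a class of $\Pi_{s+1}$.
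- Otherwise we record a direction, leaving or entering, in which $U$ has such an arc. We also record $\lfloor g_U/2^s\rfloor\in\{-2,\dots,3\}$, where $g_U$ is the least gap of an arc in that direction between $U$ and its complement.

Consider the classes marked as leaving. Let $\lambda_U$ be the unknown root coordinate of $U$. For an open class $U'\ne U$, the least gap of an arc from $U$ to $U'$ has the form
$$\lambda_{U'}-\lambda_U+c(U,U').\tag{18}$$
Both $c(U,U')$ and an arc attaining this gap are known. We put $c(U,U')=\infty$ if there is no such arc or if $U'=U$.

Let $\varphi(U)$ be a class at which $g_U$ is attained. It is open and unfinished, because the arc is short. We record only the fibre sizes $|\varphi^{-1}(U')|$. For these there are at most $\binom{2q}q\le4^q$ possibilities.

Among all maps with these fibre sizes, let $\psi$ minimize $\sum_Uc(U,\psi(U))$, with ties broken by a fixed rule. Then $\psi$ is determined by the recorded data. The terms involving $\lambda$ in (18) have the same sum for $\psi$ as for $\varphi$. So the total gap of $\psi$ is at most that of $\varphi$. But $\varphi$ minimizes every single term. Hence $\psi$ also attains $g_U$ for every $U$.

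We thus know a short arc from $U$ to $\psi(U)$ with gap $g_U$. The residue of this gap modulo $2^s$ is known, and its quotient was recorded. So $g_U$ is known, and (18) determines $\lambda_{\psi(U)}-\lambda_U$. The classes marked as entering are treated in the same way, at the cost of another factor $4^q$.

Now merge every unfinished open class with its partner. At most $q/2$ open classes remain, and all differences within them are known. The round has at most $(13\cdot16)^q=208^q$ possible records. The values of $q$ over all rounds have sum at most $2q_s$, which proves the claim.

*Counting all stages.* We have $q_s\le2(|\Pi_s|-|\Pi_{s+1}|)$, so $\sum_sq_s\le2m$. The active classes of all stages are specified by at most $2m$ pairs, each consisting of a stage and a root. The number of such sets of pairs is at most
$$\sum_{q\le2m}\binom{Lm}q\le L^{2m}(1+1/L)^{Lm}\le e^mL^{2m}.$$
Altogether at most $e^mL^{2m}\,208^{4m}\le(CL)^{2m}$ patterns occur. ∎
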